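# The Price of Dominant Strategies in Joint Information and Mechanism Design for Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model of Heydaribeni and Anastasopoulos, in which a designer sells binding recommendations about an unobservable queue to users with private types. A recommendation depends only on the backlog and the user's report, and a tax depends only on the report. We ask how much revenue is lost if truth-telling must be optimal against every stationary reporting strategy of the other users, all of whom participate. The waiting cost is assumed to grow polynomially. For an overloaded queue and any finite set of types, we show that such mechanisms approach the Bayesian optimal revenue. Suppose also that the prior is regular, the price of joining without a recommendation is high enough, and a nondegeneracy condition holds. Then the Bayesian optimum is never attained. With buffer size $K$, and median backlog at most $B$ under every reporting strategy, the least possible loss is
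$$\Theta\Big(\frac1{B+\sqrt{K\ln K}}\Big),\qquad(\ln K)^3\le B\le K .$$
These conditions hold in the original two-type setting at all sufficiently high prices. If the queue is underloaded and the other conditions hold, the loss is bounded away from zero.

## I. Introduction

A service provider often knows how congested his system is, while only the users know how much they value the service. Mechanism design explains how to obtain the users' information [2], and information design explains how to release the provider's [3]. In a queue the two problems interact, because the reports determine who joins, and this determines the congestion.

Heydaribeni and Anastasopoulos [1] combine the two problems. Their designer commits to a recommendation policy and a tax for each report. They require dominant strategy incentive compatibility (DSIC): truth-telling must be optimal whatever reporting strategy the other users follow. Their Theorem 3 asserts this property for an envelope tax. That tax, however, is computed from the backlog distribution under truthful reports. Once it is fixed, the argument gives only Bayesian incentive compatibility (BIC). Section VII shows that DSIC can fail.

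In this paper, we determine how much of the Bayesian revenue a DSIC mechanism can recover. We keep the instruments of [1], allow any finite set of types, and assume polynomially growing waiting costs. There are three results.

- In an overloaded queue, every finite-buffer Bayesian mechanism can be made DSIC at a loss of $O(1/(B+\sqrt{K\ln K}))$, for $(\ln K)^3\le B\le K$ (Theorem 4). Here $K$ is the buffer size, and $B$ bounds the median backlog under every reporting strategy.
- Under regularity, a high enough price, and a nondegeneracy condition, this rate is optimal and no DSIC mechanism has zero loss (Theorem 5). The loss is therefore $\Theta(1/K)$ if misreporting may flood the queue, and $\Theta(1/\sqrt{K\ln K})$ if the median backlog must be at most $(\ln K)^3$.
- Under the same conditions, the loss is bounded away from zero if the queue is underloaded, or if the other users can condition their lies on the backlog (Theorem 6).

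The designer keeps no record of past reports. Our construction uses the queue as that record. The stationary weight of a long backlog is a product of many affine functions of the report frequencies. It can be made negligible under truthful reports and significant under a chosen pattern of lies.

Work on signaling in queues [4]–[6] and on recommendations to privately informed receivers [7]–[9] imposes incentives in a specified equilibrium. The equivalence between BIC and DSIC in [10], [11] concerns allocations and payments that may depend on the whole profile of reports. The closest idea is due to Azevedo and Budish [12]. They require approximate truthfulness against every distribution of opposing reports, and obtain it from Bayesian mechanisms by using the empirical distribution of reports. Our designer cannot observe that distribution, and our incentives are exact. Realizing exponentials of an unknown frequency through products is familiar from Bernoulli factories [13], which Dughmi et al. [14] use to obtain exact BIC. Our Bayesian benchmark combines virtual values [2] with classical admission control [15], [16]. We know of no earlier bound on the cost of DSIC in the model of [1].

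Sections II and III give the model and the objectives. Section IV treats taxes, and Section V solves the Bayesian problem. Section VI states the main results, Section VII gives examples, and Section VIII concludes. The longer proofs are in the Appendix.

## II. Model

Users arrive in a Poisson stream of rate $\lambda$ at an exponential server of rate 1. A user has type $i\in\{1,\dots,n\}$ with probability $P_i>0$. If she joins at backlog $x$, she receives $\theta_iv(x)$, where $0<\theta_1<\dots<\theta_n$. Throughout, $v$ is strictly decreasing, $v(0)>0$, and for some $0<\beta_0\le\beta$,
$$x^{\beta_0}\le -v(x)\le x^{\beta}\quad\text{for all large }x.\tag{1}$$
This includes linear waiting costs and the quadratic cost used in [1]. We call $\lambda>1$, $\theta=(1,2)$, $P=(\frac12,\frac12)$ the *original setting*.

A mechanism is a pair $\mathbf M=(\sigma,t)$. A user who reports $m$ pays $t_m$ and is told to join with probability $\sigma_m(x)$. She does not see $x$, and she must follow the recommendation. She may instead decline the mechanism, and then either leave or join at price $p\ge0$.

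A possibly mixed reporting strategy induces a distribution $\alpha$ of reports, and every $\alpha$ arises in this way. Truthful reporting gives $\alpha=P$. The stationary backlog distribution is $\mu_\alpha=w_\alpha/Z(\alpha)$, where
$$w_\alpha(x)=\prod_{y<x}\Big(\lambda\sum_m\alpha_m\sigma_m(y)\Big),\qquad Z(\alpha)=\sum_xw_\alpha(x).$$
The allocation to report $m$ is $q_m(\alpha)=\sum_x\mu_\alpha(x)\sigma_m(x)v(x)$.

We call $\alpha$ *stable* if $\sum_xw_\alpha(x)(1+|v(x)|)<\infty$, and we require $P$ to be stable. Write $\mu=\mu_P$, $q_m=q_m(P)$ and $\bar v=\sum_x\mu(x)v(x)$.

## III. Mechanism Objectives

A mechanism is *truthful at* $\alpha$ if $\theta_iq_i(\alpha)-t_i\ge\theta_iq_m(\alpha)-t_m$ for all $i,m$. We use the following properties.

- **IR:** $U_i:=\theta_iq_i-t_i\ge(\theta_i\bar v-p)^+$ for all $i$. As in [1], individual rationality is imposed under truthful reporting.
- **BIC:** the mechanism is truthful at $P$.
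- **DSIC:** the mechanism is truthful at every stable $\alpha$.

The revenue is $R(\mathbf M)=\lambda\sum_iP_it_i$. Let $R^*$ be its supremum over IR and BIC mechanisms. The *loss* of $\mathbf M$ is $R^*-R(\mathbf M)$.

A mechanism has *buffer* $K$ if $\sigma_m(x)=0$ for all $m$ and $x\ge K$. Every $\alpha$ is then stable. It has *congestion at most* $B$ if $\sum_{x\le B}\mu_\alpha(x)\ge\frac12$ for every $\alpha$. Let $R(K,B)$ be the supremum of the revenue over IR and DSIC mechanisms with buffer $K$ and congestion at most $B$.

## IV. Tax Function

For $i<n$, put $\tau_i=t_{i+1}-t_i$ and $D_i(\alpha)=q_{i+1}(\alpha)-q_i(\alpha)$.

**Lemma 1.** A mechanism is truthful at $\alpha$ if and only if
$$\theta_iD_i(\alpha)\le\tau_i\le\theta_{i+1}D_i(\alpha)\qquad\text{for all }i<n.\tag{2}$$

*Proof.* These are the constraints between adjacent types. They imply $D_i(\alpha)\ge0$, and summing them gives the remaining constraints. ∎

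The envelope tax of [1] sets $\tau_i=\theta_{i+1}D_i(P)$. It leaves no room in (2), so any change of reports that lowers $D_i$ makes type $i+1$ lie.

We describe $\alpha$ by the vector $h$ with $h_i=\sum_{m>i}(\alpha_m-P_m)$, and use $h$ and $\alpha$ interchangeably. Truthful reporting is $h=0$. We write $|\cdot|$ for the maximum norm, so $|h|\le1$, and $\|\cdot\|$ for the Euclidean norm.

We describe the policy at state $x$ by the pair $(\rho(x),z(x))$, where
$$\rho(x)=\lambda\sum_mP_m\sigma_m(x),\qquad z_i(x)=\lambda\big(\sigma_{i+1}(x)-\sigma_i(x)\big).$$
With $g(x)=v(x)z(x)/\lambda$, we then have
$$w_h(x)=\prod_{y<x}\big(\rho(y)+\langle z(y),h\rangle\big),\qquad D(h)=\frac{\sum_xw_h(x)g(x)}{Z(h)}.\tag{3}$$

Conversely, a pair $(\rho,z)$ determines numbers $\lambda\sigma_m$ within $\|z\|_1$ of $\rho$. Thus $(\rho,0)$ is feasible for $0\le\rho\le\lambda$. If $\lambda>1$, then $(1,z)$ is feasible whenever
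$$\|z\|_1\le\kappa:=\min\{\lambda-1,\tfrac12\}.$$

## V. Information Design Problem

Define the virtual values
$$\phi_i=\theta_i-(\theta_{i+1}-\theta_i)\sum_{m>i}P_m/P_i\quad(i<n),\qquad\phi_n=\theta_n .$$
The prior is *regular* if $\phi_1\le\dots\le\phi_n$. Let $x_0$ be the first state with $v(x_0)\le0$.

**Lemma 2.** Let the prior be regular. There are numbers $G>0$ and $0=\nu(-1)<\nu(0)\le\nu(1)\le\cdots$, with $\nu(x)=G$ for $x\ge x_0-1$, such that
$$G=\nu(x-1)+\lambda\sum_iP_i\big(\phi_i^+v(x)-\nu(x)\big)^+,\qquad x\ge0.\tag{4}$$
Let $\mathbf M^*$ admit report $i$ exactly when $\phi_i^+v(x)>\nu(x)$, with taxes given by $U_1=0$ and $\tau_i=\theta_{i+1}D_i(0)$. Let $p_0=\max_i(\theta_i\bar v-U_i)$, evaluated at $\mathbf M^*$. Then $p_0\le\theta_nv(0)$. For $p\ge p_0$, the mechanism $\mathbf M^*$ is IR and BIC, and $R(\mathbf M^*)=R^*=G$.

Call a policy *greedy* if, at each state with $\mu(x)>0$, it admits report $i$ when $\phi_i^+v(x)>\nu(x)$ and rejects it when $\phi_i^+v(x)<\nu(x)$. In the absence of ties, a greedy policy agrees with that of $\mathbf M^*$ on these states.

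Call a regular instance *sensitive* if the Jacobian of $D$ at $h=0$ is nonzero for every greedy policy.

**Lemma 3.** A regular instance with $\phi_1\le0$ is sensitive.

In the original setting $\phi=(0,2)$, so the instance is regular and sensitive. For $p\ge p_0$, the mechanism $\mathbf M^*$ uses the tax of [1], so $R^*$ is also the value of the linear program in [1].

## VI. Structural Properties

The first theorem needs no condition on the prior or the price.

**Theorem 4.** Let $\lambda>1$, and let $\mathbf M^0$ be an IR and BIC mechanism with a finite buffer. There are constants $C,K_0$ such that, for $K\ge K_0$ and $(\ln K)^3\le B\le K$,
$$R(K,B)\ge R(\mathbf M^0)-\frac{C}{B+\sqrt{K\ln K}}.$$
Moreover, $R(K,(\ln K)^3)\to R^*$ as $K\to\infty$.

**Theorem 5.** Let the instance be regular and sensitive, with $p\ge p_0$.

(a) No IR and DSIC mechanism earns $R^*$, even with an infinite buffer.

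(b) There is $c>0$ such that, for all $K\ge2$ and $0\le B\le K$,
$$R(K,B)\le R^*-\frac{c}{B+\sqrt{K\ln K}}.$$

**Theorem 6.** Under the hypotheses of Theorem 5, the loss is bounded away from zero over each of the following classes, with no restriction on the buffer.

(a) IR and DSIC mechanisms, when $\lambda<1$.

(b) IR and BIC mechanisms that remain truthful whenever the others' reports have an arbitrary distribution $\alpha$ at backlogs below $x_0$ and distribution $P$ elsewhere.

Applying Theorem 4 to $\mathbf M^*$ gives the sharp rate.

**Corollary 7.** Let $\lambda>1$ and assume the hypotheses of Theorem 5. Then, for large $K$ and uniformly in $(\ln K)^3\le B\le K$,
$$R^*-R(K,B)=\Theta\Big(\frac1{B+\sqrt{K\ln K}}\Big).$$
In particular, this holds in the original setting for every $v$ in our class and every $p\ge2v(0)$.

The rate has a simple explanation. A mechanism with loss $\epsilon$ can give long backlogs only $O(\epsilon)$ weight under truthful reports. To repair a first-order violation of (2), the logarithm of some weight must have a slope $S$ of order $1/\epsilon$ in $h$. Its slope and its curvature near $h=0$ are both $O(K)$. The weight therefore grows by a factor $\exp(\Omega(S^2/K))$ before it can decline. Either $S^2/K=O(\ln K)$, or some reporting strategy creates a backlog of order $S$.

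The restriction to fixed taxes matters. If taxes could depend on the backlog, then $\tau_i(x)=\theta_{i+1}g_i(x)$ would make the policy of $\mathbf M^*$ truthful state by state.

## VII. Numerical Analysis

We first give an exact example in which both types are served. Take
$$\theta=(1,2),\quad P=(\tfrac34,\tfrac14),\quad\lambda=\tfrac43,\quad v(x)=2-x^4 .$$
Then $\phi=(\frac23,2)$, and (4) holds without ties for $\nu(0)=\frac{26}{25}$ and $G=\frac{32}{25}$. The mechanism $\mathbf M^*$ admits both reports at $x=0$ and only report 2 at $x=1$. It has
$$\mu=\tfrac1{25}(9,12,4),\qquad t=\tfrac1{25}(18,42),\qquad\bar v=-\tfrac{26}{25},$$
so $p_0<0$. Moreover,
$$D_1(\alpha)=\frac{12}{21+16\alpha_2}.$$

These taxes are those of [1, Theorem 3] with zero offset. If all other users report 2, a type 2 user gains $\frac{24}{25}-\frac{24}{37}$ by reporting 1. The mechanism is therefore not DSIC. The instance is sensitive, so Corollary 7 applies to it for every $p\ge0$.

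The same failure appears in Fig. 2 of [1]. The plotted policy has $D_1(P)\approx0.066$, and hence $\tau_1\approx0.13$. If everyone reports 1, then $D_1\approx0.8$, and type 1 strictly prefers to report 2. These approximate values are not used in any proof.

## VIII. Conclusion

With polynomial waiting costs, an overloaded queue can enforce truthful reporting through its own backlog at an arbitrarily small loss. For regular and sensitive instances with $p\ge p_0$, the loss is never zero, and we determined its order in the buffer size and the permitted congestion.

We have not determined the order when $B<(\ln K)^3$ or $p<p_0$. Our mechanisms make the report dominant. We do not claim that they make participation dominant.

## Appendix

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on the instance and, in Part C, on $\mathbf M^0$. In Part D they may also depend on a chosen subsequence. We write $\Lambda=\ln K$.

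### A. Proof of Lemma 2

Let $F_x(s)=\lambda\sum_iP_i(\phi_i^+v(x)-s)^+$. Given $G\ge0$, set $\nu(x)=G$ for $x\ge x_0$, and define $\nu(x-1)=G-F_x(\nu(x))$ backwards. The number $\nu(-1)$ is continuous in $G$. It is negative at $G=0$ and positive for $G\ge\theta_nv(0)$. Choose $G>0$ with $\nu(-1)=0$.

If $\nu(x)\le\nu(x+1)$, then $F_x(\nu(x))\ge F_{x+1}(\nu(x+1))$, so $\nu(x-1)\le\nu(x)$. Hence $\nu$ is nondecreasing. If $\nu(0)=0$, then
$$F_0(0)=G=F_1(\nu(1))\le F_1(0)<F_0(0),$$
a contradiction. Thus $\nu(0)>0$.

Put $\varphi_i=\phi_i$ if $\phi_i>0$. Otherwise choose $0<\varphi_i<\min\{\theta_1,\nu(0)/v(0)\}$. Then $\phi_i\le\varphi_i\le\theta_i$. The quantity $y_i(x)=\varphi_iv(x)-\nu(x)$ has the same sign and positive part as $\phi_i^+v(x)-\nu(x)$.

Consider any IR and BIC mechanism. Average (4) against $\mu$ and use $\mu(x+1)=\rho(x)\mu(x)$ to obtain
$$G-\lambda\sum_iP_i\varphi_iq_i=\lambda\sum_{i,x}P_i\mu(x)\big[y_i(x)^+-\sigma_i(x)y_i(x)\big].\tag{5}$$

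Let $\underline U_i=\sum_{j<i}(\theta_{j+1}-\theta_j)q_j^+$. By (2), the $q_j$ are nondecreasing and $U_{j+1}-U_j\ge(\theta_{j+1}-\theta_j)q_j$. Applying IR at the first type with positive allocation, and at all lower types, gives $U_i\ge\underline U_i$ for every $i$. Therefore
$$R=\lambda\sum_iP_i\big[\phi_iq_i^+-\theta_iq_i^--(U_i-\underline U_i)\big]\le\lambda\sum_iP_i\big[\varphi_iq_i-(U_i-\underline U_i)\big].$$
Together with (5), this yields
$$G-R\ge\lambda\sum_iP_i\Big(U_i-\underline U_i+\sum_x\mu(x)\big[y_i(x)^+-\sigma_i(x)y_i(x)\big]\Big).\tag{6}$$
Every term on the right is nonnegative, so $R^*\le G$.

The policy of $\mathbf M^*$ admits only where $v>0$, and it is monotone in $i$ by regularity. Its allocations are nonnegative and nondecreasing, so it is BIC with $U_i=\underline U_i\ge0$. It has $q_i=0$ whenever $\phi_i\le0$, so (5) shows that its revenue is $G$. It is IR for $p\ge p_0$. Finally, $\bar v\le v(0)$ gives $p_0\le\theta_nv(0)$. ∎

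### B. Proof of Lemma 3

Fix a greedy policy, and let $0,\dots,L$ be its states with $\mu(x)>0$. Report 1 is never admitted there. Hence $\sum_iD_i=q_n$ is the mean of $f=v\sigma_n$.

The function $\theta_nv(x)-\nu(x)$ is strictly decreasing, and it is positive at 0 by (4). Thus $f$ is nonincreasing on $0,\dots,L$, with $f(0)>0=f(L)$.

Move report probability from 1 to $n$. The derivative of $\ln w(x)$ is $S(x)=\sum_{y<x}\lambda\sigma_n(y)/\rho(y)$. This is nondecreasing, with $S(0)=0<S(L)$. The derivative of $q_n$ is therefore
$$\tfrac12\sum_{x,y}\mu(x)\mu(y)\big(f(x)-f(y)\big)\big(S(x)-S(y)\big)<0.\qquad∎$$

### C. Proof of Theorem 4

**Reduction.** In a BIC mechanism, reports with equal allocations have equal taxes. Replace their policies by their $P$-weighted average. This preserves $\mu$, $q$ and the revenue.

Do this for $\mathbf M^0$, and let $J=\{i:D_i(0)>0\}$. For $i\notin J$ we now have $\tau_i=0$ and $z_i\equiv0$, and all states added below will also have $z_i=0$. If $J$ is empty, the mechanism is already DSIC. Otherwise discard the coordinates outside $J$, and let $d=|J|$.

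We keep the differences $\tau_i$ fixed. By Lemma 1, DSIC means that $D(h)$ always lies in the box
$$Q=\prod_{i\in J}[\tau_i/\theta_{i+1},\ \tau_i/\theta_i].$$
Let $D^0\in Q$ be the value of $D(0)$ under $\mathbf M^0$. Let $D^0+\zeta$ be the center of $Q$, and let $\varrho>0$ be half its shortest side. By convexity,
$$0\le\pi\le1,\quad|y-\pi\zeta|\le\pi\varrho\quad\Longrightarrow\quad D^0+y\in Q.\tag{7}$$
By (3), $D(h)=D^0+N(h)/Z(h)$, where $N(h)=\sum_xw_h(x)(g(x)-D^0)$.

**The head of the policy.** Let $L$ be the largest state with positive probability under $\mathbf M^0$. Choose $\epsilon\in[K^{-1},K^{-1/2}]$ and an integer $T\ge\Lambda^2$, and put $\eta=\lambda^{-T}$.

For $x<L$, use the policy $(1-\epsilon)\sigma^0_m(x)+\epsilon$. At $L$, use the pair $(\eta,0)$. Write $W(h)=w_h(L)$. There is a constant $r_1>0$ such that, for large $K$,
$$\epsilon^L\le W(h)\le\lambda^L\ \text{ for all }h,\qquad W(h)\ge c\ \text{ for }|h|\le r_1.\tag{8}$$

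**The tail of the policy.** After $L$ we place a sequence of segments. They are followed by a state, at position at most $K$, from which on nobody is admitted.

Write the weight of the first state of a segment as $\eta\Omega(h)$. Initially $\Omega=W$. There are four kinds of segments.

- An *idle* state is $(1,0)$. It leaves $\Omega$ unchanged.
- A *tilt* by $s$ in $k$ steps consists of $k$ states $(1,s/k)$, where $\|s\|_1\le\kappa k$. It multiplies $\Omega$ by $(1+\psi/k)^k$ with $\psi=\langle s,h\rangle$.
- A *squeeze* of coordinate $i$ by $\Delta$ in $k$ steps consists of $k$ pairs of states $(1,\pm\sqrt{\Delta/k}\,e_i)$, where $0\le\Delta\le\kappa^2k$. It multiplies $\Omega$ by $(1+\psi/k)^k$ with $\psi=-\Delta h_i^2$.
- A *pulse* has a height $a$ and a gain $\gamma\ge1$, with $b=a/\gamma\in[\eta,1]$. It consists of the $T+3$ states
$$(b,0),\quad\underbrace{(\lambda,0),\dots,(\lambda,0)}_{T},\quad(1,z),\quad(\eta/b,0).$$
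If $(1,z)$ is at position $x$, we set
$$z=\frac{\lambda(AD^0+\gamma\zeta)}{v(x)},\qquad A=2+\sum_{k=1}^T\lambda^{-k}.$$
A pulse multiplies $\Omega$ by $1+\langle z,h\rangle$.

The *load* of a pulse is $\delta=\gamma/|v(x)|$, so $\|z\|_1\le C\delta$. Fix a constant $\delta_*\in(0,1)$ so small that total load at most $\delta_*$ implies $\sum_j\|z_j\|_1\le\kappa$. All pulses are then feasible, and any product of their factors lies in $[\frac12,2]$.

A *trap* is a pulse with $\gamma=1$. The other pulses, called *light*, are specified by their height and load.

At any point of the tail, let $\Psi$ and $E$ be the sums of $\psi$ and of $\psi^2/k$ over the preceding tilts and squeezes. For pulse $j$, put $\Phi_j=a_j\Omega$, with $\Omega$ evaluated at its start. Since $s-s^2\le\ln(1+s)\le s$ for $|s|\le\frac12$,
$$\tfrac12a_jWe^{\Psi_j-E_j}\le\Phi_j\le2a_jWe^{\Psi_j}.\tag{9}$$
Let $\Phi_{\rm tr}$ and $\Phi_{\rm li}$ be the sums of $\Phi_j$ over traps and over light pulses, and let $\Phi=\Phi_{\rm tr}+\Phi_{\rm li}$.

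**Lemma 8.** There is a constant $C_0$ such that the following holds for large $K$. Suppose that, for all $h$:

1. $\sum_j\delta_j\le\delta_*$, $\sum_ja_j/\delta_j=O(\epsilon)$, and $\eta e^\Psi\le K^{-\beta-2}$ at the start and end of every segment;
2. $\Phi\ge C_0(|h|+\epsilon)$;
3. $\Phi_{\rm li}\le1+\Phi_{\rm tr}/2$.

Then lowering all taxes of $\mathbf M^0$ by a common amount $O(\epsilon)$ gives an IR and DSIC mechanism.

*Proof.* Call the last $T+2$ states of a pulse its *body*. Their weights are $b\Omega$ times
$$\lambda^{-T},\ \dots,\ \lambda^{-1},\ 1,\ 1+\langle z,h\rangle.$$
The body thus has total weight $b\Omega(A+\langle z,h\rangle)$, which lies between $\frac32b\Omega$ and $Cb\Omega$. Its contribution to $N$ is
$$\Phi_j\Big(\zeta-\frac{\langle z,h\rangle}{\gamma}D^0\Big).$$
The second term in the parentheses is $O(1/|v(x)|)=o(1)$, because $x>T$.

By condition 1, every tail state outside the bodies has weight at most $3\lambda^LK^{-\beta-2}$. There are at most $K$ such states, and $|g|\le|v|\le K^\beta$ on them. They contribute $O(1/K)$ to $N$, to $Z$ and to $\sum w|v|$.

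The contribution of the states $x\le L$ to $N$ is a fixed polynomial in $(h,\epsilon)$ that vanishes at $(0,0)$. Consequently,
$$|N-\Phi\zeta|\le C(|h|+\epsilon)+o(1)\Phi\le\varrho\Phi,$$
where the last step uses condition 2 with $C_0=2C/\varrho$. Also $Z\ge1+\frac32\Phi_{\rm tr}\ge\Phi$ by condition 3. Applying (7) with $\pi=\Phi/Z$ proves DSIC.

At $h=0$ we have $\Omega=W(0)$. Body $j$ contributes $O(a_j/\delta_j)$ to $Z$. Apart from its last state, it contributes $O(b_j|v(x_j)|)=O(a_j/\delta_j)$ to $\sum w\sigma_m|v|$. Its last state contributes $O(\eta K^\beta)$ to that sum.

Hence every $q_m$ changes by $O(\epsilon)$. Since $v\le v(0)$, the value $\bar v$ increases by at most $O(\epsilon)$. A common tax reduction of $O(\epsilon)$ restores IR. ∎

Let $\mathcal U=\{\pm e_1,\dots,\pm e_d\}$, so that $\max_{u\in\mathcal U}\langle u,h\rangle=|h|$. A *round* with slope $S$ and step count $k$ is the following sequence: for each $u\in\mathcal U$, a tilt by $Su$, a pulse, and a tilt by $-Su$, each tilt in $k$ steps. A round leaves $\Psi$ unchanged.

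**Lemma 9.** For large $K$, $R(K,K)\ge R(\mathbf M^0)-C/K$.

*Proof.* Take $\epsilon=1/K$ and $k=T=\lfloor K/(25d)\rfloor$. Put
$$S'=k\min\{\kappa,\tfrac1{16d},\tfrac12\ln\lambda\},\qquad S=\frac{S'}{4\beta+6}.$$
Use one round of light pulses with slope $S$, height $A_1\epsilon$ and load $\delta_*/(4d)$, where $A_1$ is a large constant. Follow it by one round of traps with slope $S'$ and height $K^{-\beta-1}$.

The tail fits in the buffer. For large $K$, all pulses have $\gamma\ge1$ and $K^{-\beta-1}\le b\le1$. Each trap has load $o(1)$ and $a/\delta\le1/K$. Also $\eta e^\Psi\le\lambda^{-k/2}$. Thus condition 1 holds.

At light pulses $E\le S|h|/2$, and at traps $E\le S'|h|/2$. By (9),
$$\tfrac12A_1\epsilon We^{S|h|/2}\le\Phi_{\rm li}\le4dA_1\epsilon We^{S|h|},\qquad\Phi_{\rm tr}\ge\tfrac12K^{-\beta-1}We^{S'|h|/2}.$$

For $|h|\le r_1$, we get $\Phi_{\rm li}\ge cA_1\epsilon(1+S|h|/2)$. Since $S\epsilon\ge c$, condition 2 holds there for large $A_1$. For $|h|\ge r_1$, it follows from (8) that $\Phi_{\rm tr}\ge K^{-C}e^{cK}$, so condition 2 holds there too.

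If $S|h|\le\Lambda/2$, then $\Phi_{\rm li}=O(K^{-1/2})$. Otherwise $e^{(2\beta+2)S|h|}\ge K^{\beta+1}$, which gives
$$\Phi_{\rm tr}\ge\tfrac12We^{S|h|}\ge2\Phi_{\rm li}.$$
Condition 3 holds in both cases, and Lemma 8 applies. ∎

**Lemma 10.** For large $K$, $R(K,\Lambda^3)\ge R(\mathbf M^0)-C/\sqrt{K\Lambda}$.

*Proof.* Take $\epsilon=(K\Lambda)^{-1/2}$ and $T=\lceil\Lambda^2\rceil$.

*Traps.* Begin with one round of traps with slope $\Lambda^{4/3}$, step count $\lceil\Lambda^{8/3}\rceil$ and height $K^{-\beta-1}$. It ends before state $\Lambda^3$ and adds at most $4d$ to $E$.

Put $r_0=\Lambda^{-1/4}$. For $|h|\ge r_0$, (8) and (9) give $\Phi_{\rm tr}\ge K^{-C}\exp(\Lambda^{13/12})$. This proves condition 2 in that region. After this round, use idle states up to position $\lfloor K/2\rfloor$.

*Light pulses.* Each light pulse will have $\Psi=\langle s,h\rangle-M\|h\|^2$ for a prescribed pair $(s,M)$. Put
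$$M_*=\frac{\kappa^2K}{8d},\qquad Y=\lceil\sqrt\Lambda\rceil,\qquad r_*=\frac{Y}{\sqrt{M_*}}.$$
With large constants $A_1$ and $A_2$, we use two families.

- *Inner pulses.* For each $u\in\mathcal U$, take $M=M_*/(16d^2)$ and $s=Su$, where $S=\sqrt{M\Lambda}$. The height is $A_1\epsilon$ and the load is $\delta_*/(4d)$.
- *Outer pulses.* For each radius $r\in\{r_*,2r_*,4r_*,\dots\}$ with $r\le r_0$, and each $y\in\mathbb Z^d$ with $Y\le|y|\le2Y$, take $M=(Y/r)^2$ and $s=2\sqrt M\,y$. The height is $A_2re^{-\|y\|^2}$ and the load is $\Lambda^{-d-1}$.

An outer pulse satisfies
$$ae^\Psi=A_2r\exp\big(-\|\sqrt M\,h-y\|^2\big).\tag{10}$$
There are $O(\Lambda^{1+d/2})$ pulses. All have $M\le M_*$ and $\|s\|\le C\sqrt{M\Lambda}$.

Order them by nondecreasing $M$, and set $(s_0,M_0)=(0,0)$. Before pulse $j$, squeeze every coordinate by $\Delta=M_j-M_{j-1}$ in $\lceil K^{3/4}+\Delta/\kappa^2\rceil$ steps. Then tilt by $s_j-s_{j-1}$ in $\lceil K^{3/4}\rceil$ steps. These segments are feasible and produce the prescribed $\Psi$. Together with the pulses, they occupy at most
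$$2dM_*/\kappa^2+o(K)=K/4+o(K)$$
states, so they fit in the buffer.

*Condition 1.* Light pulses lie beyond $K/2$, so (1) gives $\gamma\ge1$. All pulses have $K^{-C}\le b\le1$. The total load is $\delta_*/2+o(1)$.

Outer heights are at most $A_2/K$, so the outer pulses contribute $O(\Lambda^C/K)=o(\epsilon)$ to $\sum a_j/\delta_j$. The inner pulses and traps contribute $O(\epsilon)$.

At a light pulse, $\Psi\le\|s\|^2/(4M)\le C\Lambda$, and squeezes only decrease $\Psi$. Thus $\Psi\le\Lambda^{4/3}$ at all segment ends, while $\eta\le\lambda^{-\Lambda^2}$. This proves condition 1.

*Condition 2.* Suppose $|h|\le2Y/\sqrt{M_j}$. Every tilt or squeeze between the trap round and pulse $j$ then has $|\psi|\le C\Lambda$. Hence
$$E_j\le4d+O(\Lambda^CK^{-3/4})\le4d+1.$$
If also $|h|\le r_0$, then (8) and (9) give $\Phi_j\ge c\,a_je^{\Psi_j}$.

For $|h|\le r_*$, we have $|h|\le2\sqrt{\Lambda/M_*}$. The inner pulses therefore satisfy $M\|h\|^2\le S|h|/2$, and one of them has $\Psi\ge S|h|/2$. Thus $\Phi\ge cA_1\epsilon(1+S|h|/2)$. Since $S\epsilon$ is a positive constant, this suffices for large $A_1$.

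For $r_*\le|h|\le r_0$, choose a listed radius with $r\le|h|\le2r$. Rounding $\sqrt M\,h$ gives a listed point $y$ with $\|\sqrt M\,h-y\|^2\le d/4$. By (10), $\Phi\ge cA_2r$. Since $\epsilon\le r_*$, this suffices for large $A_2$.

*Condition 3 and congestion.* The sum $\sum_{y\in\mathbb Z^d}e^{-\|\xi-y\|^2}$ is bounded uniformly in $\xi$. The listed radii sum to at most $2r_0$. Inner pulses have $\Psi\le\Lambda/4$. Therefore, uniformly in $h$,
$$\Phi_{\rm li}\le CA_2r_0+CA_1\epsilon K^{1/4}=o(1).$$
This proves condition 3, and Lemma 8 applies.

The states beyond $\Lambda^3$ have total weight at most $C\Phi_{\rm li}+O(1/K)=o(1)$, while $Z\ge1$. The congestion is thus at most $\Lambda^3$. ∎

**Completion.** Apply Lemma 9 with buffer $\lfloor B\rfloor$, and apply Lemma 10 with buffer $K$. Both mechanisms are admissible for $R(K,B)$. The better of the two gives the stated bound.

For the last assertion, take any IR and BIC mechanism, average its policies as in the reduction, and stop admissions at state $L$. As $L\to\infty$, its allocations and $\bar v$ converge to their original values.

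For $i\in J$, multiply $\tau_i$ by the ratio of the new value of $D_i(0)$ to the old one. This preserves (2) for large $L$. A common tax reduction of $o(1)$ restores IR. Finite-buffer IR and BIC mechanisms therefore approach $R^*$, and the first assertion applies to each of them. ∎

### D. Proofs of Theorems 5 and 6

Given a direction $u$ with $|u|=1$ and a small $r>0$, consider two perturbations of truthful reporting. In the first, $h=ru$ at every state. In the second, $h=ru$ at states below $x_0$ and $h=0$ elsewhere.

States with $w_0(x)=0$ have zero weight under both, and we ignore them. On the other states, write the perturbed weights as $w_0(x)\ell(x)$.

**Lemma 11.** Assume the hypotheses of Theorem 5. Consider a sequence of IR and BIC mechanisms with losses at most $\epsilon$, where $\epsilon>0$ tends to zero along the sequence. There are a subsequence, an index $i$, a direction $u$ and a constant $C_2$ with the following properties. Define
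$$\omega(x)=w_0(x)\big(|g_i(x)|+\mathbf 1_{x>x_0}\big),\qquad x\ge x_0.$$
Then $Z(0)\le C$ and $\sum\omega(x)\le C\epsilon$. If a mechanism in the subsequence is truthful under either perturbation with $r=C_2\epsilon$, then for that perturbation
$$\sum_{x\ge x_0:\ \ell(x)>e}\omega(x)\ell(x)\ge\epsilon.\tag{11}$$

*Proof.* For $x\ge x_0$, we have $-y_m(x)\ge c(1+|v(x)|)$. Hence (6) gives, for all $m$,
$$\sum_{x\ge x_0}\mu(x)\sigma_m(x)(1+|v(x)|)\le C\epsilon,\qquad U_m-\underline U_m\le C\epsilon.$$
The balance equations then give $\sum_{x>x_0}\mu(x)\le C\epsilon$. Thus, for small $\epsilon$, $Z(0)\le2\sum_{x\le x_0}\lambda^x$, and $\sum\omega\le C\epsilon$ for every $i$. We also have $q_m^-\le C\epsilon$, so
$$0\le\theta_{i+1}D_i(0)-\tau_i=U_{i+1}-U_i-(\theta_{i+1}-\theta_i)q_i\le C\epsilon.\tag{12}$$

Pass to a subsequence on which the policies converge at the states below $x_0$. Extend the limit by zero, and denote its quantities by $Z^\infty$ and $D^\infty$. By (6), the limit is greedy. By sensitivity, there are $i$ and $u$ with $\partial_uD_i^\infty(0)<0$. By (12), $\tau_i\to\theta_{i+1}D_i^\infty(0)$.

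Consider the polynomials
$$H(h)=\theta_{i+1}\sum_{x<x_0}w_h(x)g_i(x)-\tau_i\sum_{x\le x_0}w_h(x).$$
They have bounded degree and converge coefficientwise to
$$\theta_{i+1}Z^\infty(h)\big(D_i^\infty(h)-D_i^\infty(0)\big).$$
By (12) and the bound on $\sum\omega$, we have $H(0)\le C\epsilon$. Hence, far enough along the subsequence, $H(ru)\le C\epsilon-cr$ for all $r$ in a fixed interval $[0,r_1]$.

Under either perturbation, the upper inequality in (2) implies $0\le H(ru)+C\sum\omega\ell$. So there is a constant $C_1$ such that
$$r\le C_1\Big(\epsilon+\sum\omega\ell\Big),\qquad\sum\omega\le C_1\epsilon.$$
Take $C_2=C_1(2+eC_1)$. Then $\sum\omega\ell\ge(1+eC_1)\epsilon$. The terms with $\ell\le e$ contribute at most $eC_1\epsilon$, which proves (11). ∎

Put $\Xi=2/\min_mP_m$. Wherever $\rho(y)>0$, we have $\|z(y)\|_1\le\Xi\rho(y)$. For the first perturbation and $r\le1/(2\Xi)$, (3) gives
$$e^{rS_x-\Xi^2r^2x}\le\ell(x)\le e^{rS_x},\qquad S_x=\sum_{y<x}\frac{\langle z(y),u\rangle}{\rho(y)}\le\Xi x.\tag{13}$$

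**Theorem 5(a).** Suppose an IR and DSIC mechanism has zero loss. Apply Lemma 11 to the constant sequence, with $\epsilon\to0$. Then $\omega\equiv0$, so the backlog is bounded and every $\alpha$ is stable. This contradicts (11).

**Theorem 5(b).** If the bound fails, there is a sequence of IR and DSIC mechanisms with buffers $K$, congestion at most $B$ and losses at most $\epsilon$, such that
$$\epsilon\big(B+\sqrt{K\Lambda}\big)\to0.\tag{14}$$
Apply Lemma 11 with the first perturbation and $r=C_2\epsilon$. By (11) and (13), some state $x\le K$ satisfies
$$rS_x>1,\qquad\omega(x)e^{rS_x}\ge\frac{\epsilon}{K+1}.$$

The first inequality gives $\epsilon\ge c/K$, so $K\to\infty$. Since $\omega(x)\le CK^\beta w_0(x)$, the second inequality eventually gives
$$w_0(x)\ge K^{-\beta-3}e^{-rS_x}.$$

Now consider the larger deviation $r'u$, where $r'=\sqrt{\Lambda/K}$. By (14), eventually $r\le r'/2$. The lower bound in (13) yields
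$$w_{r'u}(x)\ge\exp\big(\tfrac12r'S_x-C\Lambda\big).$$
The congestion constraint and the upper bound in (13) yield
$$w_{r'u}(x)\le Z(r'u)\le2\sum_{y\le B}w_{r'u}(y)\le2e^{\Xi r'B}Z(0).$$
Taking logarithms and dividing by $r'$, we obtain $S_x\le C(B+\sqrt{K\Lambda})$. Therefore
$$1<rS_x\le C\epsilon\big(B+\sqrt{K\Lambda}\big),$$
which contradicts (14). ∎

**Theorem 6.** In each part, suppose that the losses tend to zero along a sequence, and apply Lemma 11.

(a) When $\lambda<1$, every $\alpha$ is stable, and $\omega(x)\ell(x)\le\lambda^x(1+|v(x)|)$. By (13), $\ell(x)>e$ requires $x>1/(\Xi C_2\epsilon)$. By (1), the left side of (11) is then $o(\epsilon)$, a contradiction.

(b) The second perturbation changes only finitely many rates, so it preserves stability. For $x\ge x_0$, it has $\ell(x)=\ell(x_0)\le e^{\Xi rx_0}$, which is eventually at most $e$. The sum in (11) is then empty, a contradiction. ∎
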